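\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cv}{C_q^{pre,vec}}
\newcommand{\CT}{C_q^{(T)}}
\allowdisplaybreaks

\begin{document}
\title{Finitely Many Symbolwise Passes Achieve the Vectorwise Pre-Processing Capacity under Mismatched Decoding}
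\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decoder with a fixed additive metric generally loses rate, and a symbolwise pre-processor recovers only part of the loss. We let the receiver run the same decoder $T$ times. Each letter fed to the decoder depends only on the channel output and on the earlier decisions at its own position. For every discrete memoryless channel and every real-valued metric, we prove that with a suitably designed codebook a finite $T$, independent of the block length and of the gap to capacity, achieves the capacity of unrestricted vectorwise pre-processing. When the decoder's alphabet is the channel output alphabet $\calY$, this gives the Shannon capacity for almost every metric. For a fixed metric and vectorwise capacity bounded away from zero, $O(\log|\calY|)$ passes suffice, and this order is optimal in the worst case. The design of the codebook is essential. For random constant-composition codebooks we find the exact single-letter trade-off between the rate and the exponent of the number of decoder calls, and subexponentially many calls are no better than one.
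\end{abstract}

\section{Introduction}
A receiver is mismatched when it must decode with a prescribed metric $q$ that need not suit the channel $W$. The resulting capacity $C_q(W)$ is at least the LM rate \cite{Hui,CK81}, and it can be strictly below the Shannon capacity $C(W)$ even though the codebook is optimized \cite{CN,KG,SB}. See \cite{Book} for a survey.

Solel and Somekh-Baruch \cite{SS} asked how much of this loss can be recovered by a unit placed in front of a decoder that cannot be modified. They studied two kinds of unit. A \emph{symbolwise} unit is a small look-up table. It is cheap, but its capacity $C_q^{pre}(W)$ may remain far below $C(W)$. A \emph{vectorwise} unit is an arbitrary map on blocks. By the separation theorem of \cite{SS}, its capacity $\Cv(W)$ is attained by first decoding the message and then handing the given decoder a sequence from the right decision region. Such a unit contains the very decoder that the receiver was missing. Output processing has also been studied, with random codebooks, for nearest neighbor decoding \cite{WZ,Liu} and for oblivious relaying \cite{DWS}.

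We ask whether look-up tables can do the work of the vectorwise unit if the given decoder may be run more than once. Our results are as follows.
\begin{itemize}
\item For every discrete memoryless channel (DMC) and every real-valued metric, a finite number of symbolwise passes achieves $\Cv(W)$ exactly (Theorem~\ref{th:main}). As usual in this subject, the codebook is optimized. In the setting of \cite{SS}, the mismatch loss then vanishes for all metrics outside finitely many hyperplanes (Corollary~\ref{cor:shannon}).
\item For binary-input symmetric channels, a converse for arbitrary codebooks shows that our logarithmic dependence on the output alphabet size is optimal (Theorem~\ref{th:upper}). On the binary-input Gaussian channel, the gap to capacity of any non-useless finite-alphabet metric is exponential in the number of passes.
\item For random constant-composition codebooks we determine the largest rate supported by $e^{n\gamma}$ adaptive decoder calls, with a strong converse (Theorem~\ref{th:random}). At $\gamma=0$ it is the achievable rate of \cite[Theorem~2]{SS}.
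\end{itemize}

Running a decoder repeatedly is a classical idea. It underlies the algorithms of Forney \cite{Forney} and Chase \cite{Chase}, and hard decisions are fed back to a symbolwise demapper in \cite{LR}. The closest precursors of Theorem~\ref{th:random} are the rate-distortion design of multiple decoding attempts \cite{NPN} and guessing subject to distortion \cite{AM}. We know of no earlier capacity theorem for repeated use of a decoder with a general metric.

\section{General Problem Formulation}\label{sc:form}
Let $W$ be a DMC from $\calX$ to $\calY$. The decoder accepts sequences over a finite alphabet $\calZ$ and has a metric $q:\calX\times\calZ\to\mathbb{R}$. The setting of \cite{SS} is $\calZ=\calY$. After an affine change we may assume $0\le q\le1$. Logarithms are natural, and $h$ is the binary entropy function.

An input $\bz\in\calZ^n$ to the decoder is called a \emph{query}. The decoder returns a word of the codebook $\calC_n$ that maximizes the \emph{score}
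\[
q(\bx,\bz)=\sum_{i=1}^n q(x_i,z_i).
\]
We say that $\bx$ \emph{beats $\bx'$ by} $q(\bx,\bz)-q(\bx',\bz)$. Following \cite[Theorem~1]{SS}, we call $q$ \emph{useless} if all the numbers
\begin{equation}\label{eq:minor}
q(x,z)+q(x',z')-q(x,z')-q(x',z)
\end{equation}
vanish. In that case the decision does not depend on the query.

\begin{definition}
A $T$-pass pre-processor is a list of possibly stochastic functions
\[
f_t:\calY\times\calX^{t-1}\to\calZ,\qquad t=1,\dots,T.
\]
In pass $t$ the query has entries
\begin{equation}\label{eq:loop}
z_i^{(t)}=f_t\big(y_i,\hat x_i^{(1)},\dots,\hat x_i^{(t-1)}\big),
\end{equation}
and the decoder returns the codeword $\hat\bx^{(t)}$. Randomization is independent across positions and passes. The decoded message is that of pass $T$.
\end{definition}

The codebook and the metric are the same in all passes, and nothing is fed back to the transmitter. The functions $f_t$ depend on neither $i$ nor $n$. A tie in the last pass is an error. Earlier ties go to the smallest index, although our scheme works under any rule.

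\begin{definition}
A rate $R$ is achievable with $T$ passes if, for some $T$-pass pre-processor and some codebooks with $|\calC_n|\ge e^{nR}$, the average error probability tends to zero. The supremum of these rates is $\CT(W)$.
\end{definition}

The capacity $\Cv(W)$ is defined in the same way, with a single pass and an arbitrary, possibly stochastic, map from $\calY^n$ to $\calZ^n$. The last query in \eqref{eq:loop} is the output of such a map. Hence
\begin{align}
C_q^{pre}(W)&=C_q^{(1)}(W)\le C_q^{(2)}(W)\le\cdots\nonumber\\
&\le\Cv(W)\le C(W).\label{eq:chain}
\end{align}

\section{The Relationship Between $\CT(W)$, $\Cv(W)$, and $C(W)$}
\subsection{Main Theorem}
The sequence in \eqref{eq:chain} always reaches $\Cv(W)$ after finitely many steps.

\begin{theorem}\label{th:main}
For every metric $q$ and every $R_0>0$ there is a constant $c=c(q,R_0)$ such that every DMC $W$ with $\Cv(W)>R_0$ satisfies
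\[
\CT(W)=\Cv(W)\quad\text{for all }T\ge c\log|\calY|.
\]
One pre-processor, deterministic in all passes but the second, achieves all rates below $\Cv(W)$.
\end{theorem}

If $\Cv(W)=0$, equality already holds for $T=1$. The theorem is proved in Sections~\ref{sc:margin} and~\ref{sc:scheme}.

The idea is to use the decoder as an associative memory. We add to a good codebook a vanishing fraction of extra words, each holding a key in one group of positions and a value in another. A query that displays the key makes the decoder deliver the value. A bounded number of such look-ups carries out the decode-and-process map of \cite{SS}. The difficulty is to keep the extra words and the message words from interfering, with no loss of rate and for an arbitrary metric.

\subsection{Metrics for Which the Loss Vanishes}
\begin{corollary}\label{cor:shannon}
For every DMC $W$ there is a finite $T$ with $\CT(W)=C(W)$ in each of the following cases:
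\begin{enumerate}
\item $|\calZ|\ge\min\{|\calX|,|\calY|\}$, and $q$ lies outside a finite union of hyperplanes that depends only on the alphabets;
\item $|\calX|=2$ and $q$ is not useless;
\item $\calX\subseteq\calZ$ and $q(x',x)<q(x,x)$ for all $x'\ne x$ in $\calX$.
\end{enumerate}
\end{corollary}

\begin{proof}
Some capacity-achieving input distribution has a support $\calX_0$ of size at most $\min\{|\calX|,|\calY|\}$ \cite[Section~4.5]{Gallager}. Suppose that $\omega:\calX_0\to\calZ$ satisfies
\begin{equation}\label{eq:regular}
\sum_{x\in\calX_0}q(\pi(x),\omega(x))<\sum_{x\in\calX_0}q(x,\omega(x))
\end{equation}
for every permutation $\pi\ne\mathrm{id}$ of $\calX_0$. (This is tropical nonsingularity \cite{DSS}.) Let $\bx\ne\bx'$ in $\calX_0^n$ have the same type. The arcs $x_i\to x_i'$ with $x_i\ne x_i'$ decompose into directed cycles. By \eqref{eq:regular}, $\bx$ strictly beats $\bx'$ on the query $\omega(\bx)$. So we may use a constant-composition code, decode it by maximum likelihood, and apply $\omega$. This gives $\Cv(W)=C(W)$, and Theorem~\ref{th:main} applies.

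In case 1, exclude the metrics for which two different matchings between the same sets of rows and columns have equal weight. Let $\omega$ be the heaviest matching of $\calX_0$ onto any $|\calX_0|$ columns. In case 2, use a positive value of \eqref{eq:minor}. In case 3, take $\omega(x)=x$.
\end{proof}

\subsection{An Example}
Let $W$ be the binary erasure channel with erasure probability $1/2$. Let the decoder read every erasure as $0$ and then minimize Hamming distance. With one pass it sees a binary-output channel. Shannon capacity is convex in the channel, so the best such channel is a Z-channel, on which the metric is optimal \cite{CN}. Thus $C_q^{pre}(W)=\log(5/4)$, about $0.32$ bit. By Corollary~\ref{cor:shannon}, finitely many passes through the same decoder achieve $0.5$ bit.

\section{Codes with a Linear Metric Margin}\label{sc:margin}
A \emph{witnessed code} of length $k$ is a list of pairs $(\bx_m,\bz_m)\in\calX^k\times\calZ^k$, $m=1,\dots,M$, whose \emph{gaps}
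\[
g(j,m)\triangleq q(\bx_m,\bz_m)-q(\bx_j,\bz_m)
\]
are positive for $j\ne m$. We call $\bz_m$ the \emph{witness} of $\bx_m$. The definition allows very small gaps. We show that a positive rate forces a constant fraction of the gaps of some codeword to be of order $k$. Throughout this section $q$ is not useless.

The first step uses the polynomial method, as in \cite{FW}. Related questions on low-rank integer matrices with a small average entry are studied in \cite{HMST}.

\begin{lemma}\label{lem:poly}
For every $\epsilon>0$ there is $\theta=\theta(q,\epsilon)\in(0,1)$ such that a witnessed code whose gaps are all at most $\theta k$ has $M\le e^{\epsilon k}$.
\end{lemma}

\begin{proof}
Let $r=|\calX||\calZ|$. Choose $\eta>0$ with $6r\eta\le1/2$ and $h(6r\eta)+6r\eta\log|\calX|\le\epsilon$. Let $\mathcal Q$ be the set of integer matrices $Q$ with $\|Nq-Q\|_\infty\le\eta$ for some integer $N\ge1$. By Dirichlet's simultaneous approximation theorem, $\|Nq-Q\|_\infty$ can be made arbitrarily small. Hence $q$ lies in the closure of the linear span of $\mathcal Q$, and so in the span itself.

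Choose a basis $\{Q_s\}\subseteq\mathcal Q$ of the span, with multipliers $N_s$. It has at most $r$ elements. Put $\theta=\eta/\max_sN_s$ and
\[
g_s(\bx,m)=Q_s(\bx_m,\bz_m)-Q_s(\bx,\bz_m).
\]
Each $g_s(\bx_j,m)$ is an integer of absolute value at most $N_s\theta k+2\eta k\le3\eta k$. For $j\ne m$ these integers are not all zero, since $g(j,m)$ is a linear combination of them. Therefore the functions
\[
p_m(\bx)=\prod_s\ \prod_{a\in\mathbb Z,\ 0<|a|\le3\eta k}\Big(1-\frac{g_s(\bx,m)}{a}\Big)
\]
satisfy $p_m(\bx_m)=1$ and $p_m(\bx_j)=0$ for $j\ne m$. They are thus linearly independent. Each is a sum of functions of at most $6r\eta k$ coordinates. It follows that
\[
M\le\sum_{i\le6r\eta k}\binom ki|\calX|^i\le e^{\epsilon k}.\qedhere
\]
\end{proof}

The second step passes from the largest gap to an average gap, by a volume argument.

\begin{lemma}\label{lem:margin}
For every $R_0>0$ there is $\delta_0=\delta_0(q,R_0)>0$ such that every witnessed code with $k>3/R_0$ and $M\ge e^{kR_0}$ has an index $j$ with
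\[
\frac1M\sum_m g(j,m)\ge\delta_0k.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=R_0/3$, take $\theta$ from Lemma~\ref{lem:poly}, and let
\[
\rho=\frac\theta8,\quad\lambda=\frac{\rho}{1+\rho},\quad J=\Big\lceil\frac{|\calX|\log16}{\epsilon}\Big\rceil,\quad\delta_0=\frac{\theta\lambda^J}{32}.
\]
Suppose that no index $j$ has the stated property.

Let $u_j\in\{0,1\}^{k|\calX|}$ list the indicators of the letters of $\bx_j$. Then $q(\bx_j,\bz_m)=\langle u_j,v_m\rangle$ for suitable vectors $v_m$. Let $K$ be the convex hull of the $u_j$. It has dimension $d\le k|\calX|$, and $|\cdot|$ denotes $d$-dimensional volume. The affine functions $g(u,m)=\langle u_m-u,v_m\rangle$ take values in $[0,k]$ on $K$. Their average over $m$ is below $\delta_0k$ everywhere on $K$.

We first find a large symmetric part of $K$, by the averaging argument of \cite{Stein}. Since
\[
\int_K|K\cap(2o-K)|\,do=2^{-d}|K|^2,
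\]
there is $o\in K$ for which $B=(K-o)\cap(o-K)$ has volume at least $2^{-d}|K|$. Call $m$ \emph{good} if $g(o,m)\le2\delta_0k$. At least half of the indices are good. For $w\in B$ we have $g(o\pm w,m)\ge0$, and so
\begin{equation}\label{eq:B}
|\langle w,v_m\rangle|\le2\delta_0k\qquad(w\in B,\ m\text{ good}).
\end{equation}
Let $A=K-K$. Then $B\subseteq A$, and $|\langle w,v_m\rangle|\le k$ for $w\in A$. The Rogers--Shephard inequality $|K-K|\le\binom{2d}{d}|K|$ \cite{RS} gives $|A+B|\le2^d|A|\le16^d|B|$.

The volumes $|\lambda^iA+B|$, $0\le i\le J$, therefore lie between $|B|$ and $16^d|B|$. So for some $i<J$,
\[
|\lambda^iA+B|\le e^{\epsilon k}\,|\lambda^{i+1}A+B|.
\]
Put $t=(1+\rho)\lambda^{-i}\le2\lambda^{-J}$ and $D=\rho A+tB$. After scaling by $t$, the last inequality reads $|A+D|\le e^{\epsilon k}|D|$.

Take a maximal family of disjoint translates of $D$ centered in $K$. They lie in $o+A+D$, so there are at most $e^{\epsilon k}$ of them. The corresponding translates of $2D$ cover $K$. One of these contains $u_m$ for at least $Me^{-\epsilon k}/2$ good indices. For two such indices $u_m-u_j\in4D$, and \eqref{eq:B} yields
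\[
g(j,m)\le4\rho k+8t\delta_0k\le\theta k.
\]
Lemma~\ref{lem:poly} now gives $M\le2e^{2\epsilon k}<e^{kR_0}$, a contradiction.
\end{proof}

We can now set aside an \emph{idle pair} $(\bar\bx,\bar\bz)$ that is well separated from a code of nearly optimal rate. The separation does not shrink as the rate approaches capacity.

\begin{lemma}\label{lem:idle}
For every $R_0>0$ there is $\delta=\delta(q,R_0)>0$ with the following property. Let $R_0\le R<\Cv(W)$ and $\eta\in(0,1)$. Then there are a length $k$, a witnessed code $\calB$ of size at least $e^{kR}$, and a pair $(\bar\bx,\bar\bz)\in\calX^k\times\calZ^k$ such that:
\begin{enumerate}
\item some decoder for $\calB$ has maximal error probability at most $\eta$ on $W^k$;
\item $\bar\bx$ and all the codewords have the same type;
\item for every $m$,
\begin{align}
q(\bx_m,\bz_m)-q(\bar\bx,\bz_m)&\ge\delta k,\label{eq:idle1}\\
q(\bar\bx,\bar\bz)-q(\bx_m,\bar\bz)&\ge\delta k.\label{eq:idle2}
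\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Take a vectorwise scheme of a fixed rate above $R$, large length $k'$, and error probability at most $\eta/4$. Fix its randomness and discard the worse half of the codewords. The maximal error probability is then at most $\eta/2$. Since ties are errors, each remaining codeword has a witness. Keep only the pairs $(\bx_m,\bz_m)$ of the most frequent joint type.

Now $q(\bx_m,\bz_m)$ does not depend on $m$. So the reversed pairs $(\bz_m,\bx_m)$ form a witnessed code for the transposed metric, with gaps $g(m,j)$. Let $\delta_0$ be the smaller of the constants of Lemma~\ref{lem:margin} for $q$ and for its transpose.

Gaps lie in $[0,k']$. By Lemma~\ref{lem:margin} there is $j_1$ such that $g(j_1,m)\ge\delta_0k'/2$ for at least a fraction $\delta_0/2$ of the indices $m$. Keep these indices. In the same way, the transposed lemma gives $j_2$ such that $g(m,j_2)\ge\delta_0k'/2$ for at least a fraction $\delta_0/2$ of those kept. Keep these in turn. Only a polynomial factor has been lost, so at least $e^{k'R}$ indices remain for large $k'$.

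Let $\calB$ be the Cartesian square of the remaining code. Put $\bar\bx=(\bx_{j_1},\bx_{j_2})$ and $\bar\bz=(\bz_{j_1},\bz_{j_2})$. As all gaps are nonnegative, the claims hold with $k=2k'$ and $\delta=\delta_0/4$.
\end{proof}

\section{A Capacity-Achieving Multi-Pass Scheme}\label{sc:scheme}
This section proves Theorem~\ref{th:main}. The codebook has three kinds of words. \emph{Data words} carry the messages. \emph{Address words} tell each position which role it plays. \emph{Look-up words} hold the keys and values.

\subsection{Constants and Layout}
Since $\Cv(W)>0$, the metric is not useless. Let $\kappa_0$ be the least positive value of \eqref{eq:minor}, and take $\delta$ from Lemma~\ref{lem:idle}. Choose integers $L_1,\dots,L_4,L$, depending only on $q$ and $R_0$, such that
\begin{gather}
(L_1-12)\kappa_0/4\ge13,\qquad L_2=L_1+6,\label{eq:L1}\\
L_3\delta/|\calZ|\ge L_2+3,\label{eq:L3}\\
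(L_4-L_2)\delta\ge L_2+L_3+3,\label{eq:L4}\\
L=L_3+2L_4+2\ge2/R_0.\label{eq:L}
\end{gather}
Represent the letters of $\calY$ by $b=\lceil\log_2|\calY|\rceil$ bits and those of $\calZ$ by $b'=\lceil\log_2|\calZ|\rceil$ bits. Put $G=Lb(1+b')$, and let $\Gamma$ be the power of two with $G<\Gamma\le2G$. Finally, let
\[
J=\lceil\log_2(b\Gamma|\calZ|)\rceil,\qquad S=2+2L(J+1).
\]
The scheme has $S$ address passes, $G$ look-up passes and one final pass. Their total is at most $c(q,R_0)\log|\calY|$.

Fix $R\in[R_0,\Cv(W))$ and a small $\eta>0$. Take $k$, $\calB$ and $(\bar\bx,\bar\bz)$ from Lemma~\ref{lem:idle}, and let $P$ be the common type. By \eqref{eq:idle1},
\[
\delta\le\sum_{z\in\calZ}\Big(\max_xq(x,z)-\EE_Pq(X,z)\Big).
\]
So there are a letter of $\calZ$, which we name $0$, and a letter $x^*\in\calX$ with
\begin{equation}\label{eq:boost}
q(x^*,0)\ge\EE_Pq(X,0)+\delta/|\calZ|.
\end{equation}
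Since $q$ is not useless, $q(\cdot,z)-q(\cdot,0)$ is nonconstant for some $z$, which we name $1$. We can then name two input letters $0$ and $1$ so that
\[
\kappa\triangleq q(1,1)+q(0,0)-q(0,1)-q(1,0)\ge\kappa_0.
\]
For binary words $\bx,\bx'$ of equal weight and a binary query $\bz$,
\begin{equation}\label{eq:binary}
q(\bx,\bz)-q(\bx',\bz)=\kappa\langle\bx-\bx',\bz\rangle.
\end{equation}
Also fix $y^*\in\calY$ and $\xi_0,\xi_1\in\calX$ with $W(y^*|\xi_1)>W(y^*|\xi_0)$.

Let $N\to\infty$ through multiples of $\Gamma$, with everything above held fixed. A codeword consists of a \emph{body} and a \emph{header}. The body has $L$ \emph{frames} of length $\ell=bkN$, and each frame has $b$ \emph{subframes} of length $kN$. The header has length $o(\ell)$. A frame of a codeword is \emph{idle} if it consists of copies of $\bar\bx$, and a frame of a query is idle if it consists of copies of $\bar\bz$.

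The \emph{label} of a body position has four entries: its frame, its subframe, its index in the frame modulo $\Gamma$, and the letter of an idle query at that position. The last three entries are encoded in $J$ bits. Let $\mathcal U$ be the list of the following $L(J+1)$ sets: each frame, and for each frame and each of the $J$ bits, the positions of that frame where the bit is $1$. Membership in these sets determines the label.

\subsection{The Codebook}
\subsubsection{Address words}
There are $S$ address words $\ba_1,\dots,\ba_S$. The body of each consists, in some order, of
\begin{itemize}
\item $L_3$ frames filled with $x^*$,
\item $L_4$ idle frames,
\item $L_4$ frames filled with copies of the first word of $\calB$, and
\item two complementary binary frames.
\end{itemize}
The words $\ba_3,\dots,\ba_S$ come in pairs, one pair for each $U\in\mathcal U$. Let $A$ be the frame of $U$, and let $A'$ be another frame. The first word of the pair has the indicator of $U$ on $A$ and its complement on $A'$. The second has zeros on $A$ and ones on $A'$. On the other frames the two words agree. Thus a body position lies in $U$ exactly when the two words show $(1,0)$ there. The words $\ba_1$ and $\ba_2$ have the same body as $\ba_3$.

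Put $p=\lceil\ell^{2/3}\rceil$. The header consists of disjoint sets $H_3,\dots,H_S$ with $|H_r|=2p\,4^{S-r}$ and union $H$, a further set $H'$ of size $|H|$, and one position $i^*$. The address words are defined there as follows.
\begin{itemize}
\item On $H$, the word $\ba_1$ is the indicator of the first halves of the sets $H_r$, and $\ba_2$ is its complement. For $r\ge3$, $\ba_r$ is the indicator of $H_r$.
\item On $H'$, each word has a run of ones followed by zeros, so that its weight on $H\cup H'$ is $|H|$.
\item At $i^*$, the word $\ba_1$ has $x^*$. The others have a fixed letter that minimizes $q(\cdot,0)$.
\end{itemize}
Note that $\ba_1$ and $\ba_2$ differ exactly on $H\cup\{i^*\}$.

All data words and look-up words share one header. It has $\xi_1$ at the positions of $H\cup H'$ where $\ba_2$ has a one, and $\xi_0$ elsewhere.

\subsubsection{Data words}
Choose greedily a code $\calF\subseteq\calB^N$ in which any two words differ in more than $6\eta N$ blocks. Then
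\begin{equation}\label{eq:rate}
\frac{\log|\calF|}{kN}\ge(1-6\eta)R-h(6\eta).
\end{equation}
Only boundedly many subframes occur in the address words. Pass to a subcode of $\calF$ on which the joint type with each of these subframes is constant. This costs a factor polynomial in $N$, so \eqref{eq:rate} still holds up to $o(1)$. The bodies of the data words are all the elements of $\calF^{bL}$.

Let $\psi:\calY^{kN}\to\calF$ decode each block and then take the nearest word of $\calF$. With probability tending to one, at most $2\eta N$ blocks of a subframe are decoded wrongly. In that event, for large $N$, $\psi$ is correct even if any $b+1$ letters of its input are changed. The witness of a word of $\calF$ is the concatenation of the witnesses of its blocks.

\subsubsection{Look-up words}
Repeating the nonconstant rows of the Sylvester--Hadamard matrix of order $\Gamma$ gives \emph{tags} $\bt_1,\dots,\bt_G\in\{0,1\}^\ell$. They have weight $\ell/2$ and pairwise inner products $\ell/4$.

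Look-up number $\mu\in\{1,\dots,G\}$ has a source frame, a different target frame, and a map $F_\mu:\{0,1\}^\ell\to\{0,1\}^\ell$. These are specified in Section~\ref{sc:finish}. Choose four further frames, and order the six \emph{active} frames so that the source is first and the target is third.

For each key $\bw\in\{0,1\}^\ell$ there is one codeword. Start with $\bt_\mu$ in each of the first $L_1$ frames, and let the other frames be idle. Then overwrite the active frames with
\[
\big(\bw,\ \bw^c,\ F_\mu(\bw),\ F_\mu(\bw)^c,\ e(\bw),\ e(\bw)^c\big).
\]
Here $c$ denotes the complement, $|\bw|$ is the weight of $\bw$, and $e(\bw)$ is any binary word of weight $\ell-\lfloor|\bw|/2\rfloor$.

\subsection{The Address Passes}
The first $S$ functions are as follows.
\begin{itemize}
\item In pass $1$, send $0$.
\item In pass $2$, if $y_i=y^*$, send $1$ with probability $1/(5L)$. In all other cases send $0$.
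\item In pass $r$, $3\le r\le S$, send $1$ if $\hat x_i^{(1)}\ne\hat x_i^{(2)}$ and none of $\hat x_i^{(3)},\dots,\hat x_i^{(r-1)}$ equals $1$. Otherwise send $0$.
\end{itemize}

\begin{lemma}\label{lem:address}
With probability tending to one, uniformly over the transmitted data word, $\hat\bx^{(r)}=\ba_r$ for all $r\le S$.
\end{lemma}

\begin{proof}
Consider first the all-zero query. The body of a data word scores $L\ell\,\EE_Pq(X,0)$. The body of a look-up word scores at most $L_2\ell$ more. By \eqref{eq:boost}, the body of an address word scores at least $(L_3\delta/|\calZ|-2)\ell$ more. By \eqref{eq:L3}, on the body each address word beats each word of the other two kinds by at least $\ell$.

Hence, for large $\ell$, every binary query with at most $\ell/4$ ones in the body returns an address word. In pass $2$ this condition holds with probability tending to one. In the other passes the body of the query is zero, provided that the earlier decisions were as claimed. It remains to compare the address words with one another.

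\emph{Pass 1.} Outside $i^*$ all address words have the same composition. At $i^*$ the word $\ba_1$ is strictly best, by \eqref{eq:boost}.

\emph{Pass 2.} The expected score of a frame depends only on its joint type with the transmitted frame. By the choice of $\calF$, we may compute the expected body scores as if all $L$ transmitted frames were equal. Two complementary binary frames then contribute as much as an all-zero frame and an all-one frame. So all address words have the same expected body score.

On $H\cup H'$ the query has mean $\pi_1$ where $\ba_2$ has a one and mean $\pi_0<\pi_1$ elsewhere, with $\pi_j=W(y^*|\xi_j)/(5L)$. Every other address word has the same weight there as $\ba_2$, and has at least $p$ ones where $\ba_2$ has zeros. By \eqref{eq:binary}, $\ba_2$ beats it in expectation by at least $\kappa(\pi_1-\pi_0)p-1$. Each score is a sum of independent bounded terms and has variance $O(\ell)=o(p^2)$. Chebyshev's inequality shows that $\ba_2$ wins with probability tending to one.

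\emph{Pass $r\ge3$.} By induction, outside $i^*$ the query is the indicator of $H_r\cup\dots\cup H_S$. This set has at most $\frac43|H_r|$ elements. It contains $|H_r|$ ones of $\ba_r$, and at most $\frac23|H_r|$ ones of any other address word. So $\ba_r$ wins by at least $\kappa|H_r|/3-1>0$.
\end{proof}

After these passes, each body position can read its label from its own past decisions. The remaining functions may therefore depend on the label. What the header positions send from now on is immaterial.

\subsection{The Look-Up Passes}
The query for look-up $\mu$ with key $\bw$ starts with $\bt_\mu$ in each of the first $L_1$ frames, and is idle in the other frames. Its active frames are then overwritten with
\[
(\bw,\ \mathbf0,\ \mathbf0,\ \mathbf0,\ \mathbf1,\ \mathbf0).
\]
Each position can form its letter of this query from its label and, in the source frame, its own bit of $\bw$.

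\begin{lemma}\label{lem:lookup}
For large $\ell$, every maximizer for this query is a word of look-up $\mu$ whose key $\bw'$ differs from $\bw$ in at most one bit. In particular, the target frame receives $F_\mu(\bw')$.
\end{lemma}

\begin{proof}
Take any word of look-up $\mu$. On all but at most $L_2$ frames, both this word and the query are idle. On such a frame it beats any sequence of words of $\calB$ by at least $\delta\ell$, by \eqref{eq:idle2}. On any frame it loses at most $\ell$. So it beats every data word and every address word by at least
\[
(L_4-L_2)\delta\ell-(L_2+L_3+2)\ell-o(\ell),
\]
which is positive by \eqref{eq:L4}.

Now compare it with a word of a different look-up. At most $12$ frames are active for one of the two. On each other tag frame it gains $\kappa\ell/4$, by \eqref{eq:binary}. On the remaining frames the two words agree. So it wins by \eqref{eq:L1}.

The words of look-up $\mu$ differ only on the active frames, where all have weight $3\ell$. By \eqref{eq:binary}, the word with key $\bw'$ scores a constant plus $\kappa$ times
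\[
\langle\bw,\bw'\rangle-\Big\lfloor\frac{|\bw'|}2\Big\rfloor=\frac{|\bw|-d_H(\bw,\bw')+(|\bw'|\bmod2)}{2},
\]
where $d_H$ is the Hamming distance. Comparison with $\bw'=\bw$ shows that a maximizer has $d_H(\bw,\bw')\le1$.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{th:main}}\label{sc:finish}
For each frame $A$, fix a different frame $B$ and perform the following $b+bb'$ look-ups. Subframes are indexed modulo $b$.

\emph{Spreading.} For $r=0,\dots,b-1$, use source $A$ and target $B$. The key consists of bit $r$ of each channel output in $A$. The map is the cyclic shift by $r$ subframes. Afterwards, bit $r$ of the outputs in subframe $j$ of $A$ is among the past decisions in subframe $j+r$ of $B$. By Lemma~\ref{lem:lookup}, at most one bit is wrong for each $r$.

\emph{Decoding.} For each $j=0,\dots,b-1$ and each $r'=1,\dots,b'$, use source $B$ and target $A$. A position in subframe $j+r$ of $B$ takes as its key bit the bit it received in spreading step $r$. Up to the errors just noted, the key is thus a complete description of the channel output in subframe $j$ of $A$.

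The map reassembles this output, reading any invalid $b$-bit string as a fixed letter, and applies $\psi$. It writes bit $r'$ of each letter of the resulting witness into subframe $j$, and zeros elsewhere. The key that the decoder actually uses has at most $b+1$ wrong bits. Hence, with probability tending to one, $\psi$ is correct in all these look-ups.

\emph{The final pass.} Each body position now knows its letter of the witness of the transmitted data word, and sends it. The transmitted word strictly beats every other data word, by the definition of a witness. By \eqref{eq:idle1}, it beats every look-up word by at least $((L-L_2)\delta-L_2)\ell$. It beats every address word by at least $(L_4\delta-L_3-2)\ell-o(\ell)$. Both amounts are positive by \eqref{eq:L4}. So the error probability tends to zero uniformly over the data words.

The rate tends to at least the right side of \eqref{eq:rate}, which exceeds $R_0/2$ for small $\eta$. By \eqref{eq:L} there are then at least $e^\ell$ data words. There are only $G2^\ell+S$ other words, so counting them all as errors leaves a vanishing average error probability. Intermediate block lengths are obtained by appending $o(\ell)$ positions on which all codewords agree.

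Now let $\eta\to0$ and $R\to\Cv(W)$. The number of passes does not change. The maps $F_\mu$ enter only the codebook. The functions $f_t$ depend on $R$ and $\eta$ only through the choice of the letters named $0$ and $1$. One of these finitely many choices recurs along a sequence of rates tending to $\Cv(W)$. Together with \eqref{eq:chain}, this proves the theorem.\hfill$\square$

\section{An Upper Bound on the Capacity with $T$ Passes}
Let $W$ be an output-symmetric channel with inputs $\pm1$, either a DMC or the additive Gaussian noise channel. In the Gaussian case the $f_t$ are measurable, and $\calZ$ is still finite. Let $Q$ be the output law under uniform input. For input $x$ and output $Y$, put
\[
V=\sqrt{\frac{W(Y|x)}{2Q(Y)}}\in(0,1].
\]
The law of $V$ does not depend on $x$. Let $D_V(\cdot)$ be its distortion-rate function under squared error.

\begin{theorem}\label{th:upper}
For such a channel, every metric $q$ and every $T$,
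\[
\CT(W)\le C(W)-D_V(T\log|\calZ|).
\]
\end{theorem}

\begin{proof}
Consider a reliable scheme of rate $R$. Fix the randomness of the pre-processor so that the error probability does not increase. The functions become deterministic, though they may now depend on the position.

Let $\tau$ be the list of the $T$ queries. It takes at most $|\calZ|^{nT}$ values, and it determines all the decisions. Given these decisions, \eqref{eq:loop} constrains each $y_i$ separately. So the set of outputs that produce $\tau$ is a product set $E_1\times\dots\times E_n$, as for transcripts in communication complexity.

Let $\bX$ be the transmitted codeword, write $W_x=W(\cdot|x)$, and let $Q_\tau$ be the law of $\tau$ under $Q^n$. The chain rule gives
\begin{align*}
nC(W)&=\EE D(W^n_{\bX}\|Q^n)\\
&=\EE D(P_{\tau|\bX}\|Q_\tau)\\
&\quad+\sum_i\EE D\big(W_{X_i}(\cdot|E_i)\,\big\|\,Q(\cdot|E_i)\big).
\end{align*}
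The first term on the right is at least $I(\bX;\tau)$, which is at least $nR-o(n)$ by Fano's inequality.

For the $i$th summand write $p=W_{X_i}(\cdot|E_i)$ and $p'=Q(\cdot|E_i)$. Then $dp/dp'=V_i^2/\nu^2$ for a constant $\nu>0$. Divergence dominates squared Hellinger distance, and $V_i\le1$. Hence
\[
D(p\|p')\ge\EE_p(1-\nu/V_i)^2\ge\mathrm{Var}_p(V_i).
\]
The last quantity is the conditional variance of $V_i$ given $(\bX,\tau)$. Given $\bX$, the $V_i$ are independent copies of $V$, and $\tau$ describes them at rate at most $T\log|\calZ|$. By the converse of the rate-distortion theorem, the sum is at least $nD_V(T\log|\calZ|)$.
\end{proof}

\begin{corollary}\label{cor:order}
Fix a metric $q$ on $\{\pm1\}\times\calZ$ that is not useless.
\begin{enumerate}
\item There are DMCs with $|\calY|\to\infty$ and capacity bounded away from zero for which the least $T$ with $\CT(W)=C(W)$ is $\Theta(\log|\calY|)$.
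\item For the Gaussian channel at a fixed positive signal-to-noise ratio there are $c_1,c_2>0$ such that, for all large $T$,
\[
c_1|\calZ|^{-2T}\le C(W)-\CT(W)\le e^{-c_2T}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By the proof of Corollary~\ref{cor:shannon}, $\Cv(W)=C(W)$ for every binary-input DMC.

1) Let $\calY$ be a finite symmetric set of reals with $\frac14\le|y|\le\frac12$, and let $W(y|x)=(1+xy)/|\calY|$. The capacity is at least $\log2-h(3/8)$, so Theorem~\ref{th:main} gives the upper bound on $T$. Given the input, $V$ is a one-to-one function of $Y$. Thus $H(V)\ge\log(2|\calY|/3)$. Since $D_V(r)>0$ for $r<H(V)$, Theorem~\ref{th:upper} gives the lower bound.

2) The differential entropy of $V$ is finite, since $V$ is monotone in $y$ and $\big|\log|dV/dy|\big|$ grows at most linearly. The Shannon lower bound then gives $D_V(r)\ge c_1e^{-2r}$.

For the other direction, quantize the posterior probability of the input $+1$ into $2^b$ equal intervals. This lowers the capacity by at most $h(2^{-b})$, because $|h(s)-h(s')|\le h(|s-s'|)$. For large $b$, apply Theorem~\ref{th:main} to the quantized channel with $R_0=C(W)/2$. A gap of at most $h(2^{-b})$ is reached in $O(b)$ passes.
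\end{proof}

\section{The Number of Decoder Calls for a Random Codebook}
Theorem~\ref{th:main} relies on the freedom to design the codebook. We now consider a typical codebook, and allow a much stronger receiver.

A \emph{controller} is any possibly randomized procedure that chooses each query from the whole of $\by$ and the decoder's earlier answers. It finally selects one of these answers as its decision. Ties inside the decoder go to the smallest index.

Let the codebook consist of $M=\lceil e^{nR}\rceil$ independent words, uniform on the class of a type $P_n\to P$. Define
\begin{align*}
I_{LM}(P_{XZ})&\triangleq\min_{\substack{\tilde P_X=P_X,\ \tilde P_Z=P_Z\\ \EE_{\tilde P}q(X,Z)\ge\EE_Pq(X,Z)}}I_{\tilde P}(X;Z),\\
R_q(\gamma)&\triangleq\max_{\substack{P_{XYZ}:\ P_{XY}=P\times W\\ I(X;Z|Y)\le\gamma}}I_{LM}(P_{XZ}).
\end{align*}

\begin{theorem}\label{th:random}
Let $W$ be a DMC, let $\gamma\ge0$, and put $R^*=\min\{I(P,W),R_q(\gamma)\}$. The following limits hold in probability over the codebook.
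\begin{enumerate}
\item If $R<R^*$, there are controllers that do not depend on the codebook, make at most $e^{n\gamma}$ calls, and have error probability tending to zero.
\item Let $R>R^*$ and $\sigma<R-\gamma$. Let $\mathcal A_n$ be any fixed family of at most $\exp(e^{n\sigma})$ controllers, each making at most $e^{n\gamma+o(n)}$ calls. Then the least error probability in $\mathcal A_n$ tends to one.
\end{enumerate}
\end{theorem}

For part 1, a stochastic symbolwise function is applied repeatedly until some query is unusually well correlated with the transmitted word. Part 2 shows that adaptivity does not speed up this search. The proof is in the Appendix.

At $\gamma=0$ the constraint is the Markov chain $X-Y-Z$, and $R^*$ is the rate $R^{pre}_{LM,q}(P,W)$ of \cite{SS}. The best member of $\mathcal A_n$ is chosen after the codebook is drawn. So for a typical codebook, a look-up table is optimal among all receivers that make subexponentially many calls and can be described in $e^{n\sigma}$ bits with $\sigma<R$. To exceed that rate, a vectorwise unit needs a description with the same exponent as the codebook itself.

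\section{Conclusion}
For every DMC and real-valued additive metric, the gap between symbolwise and vectorwise pre-processing closes after finitely many passes through the given decoder. Under the conditions of Corollary~\ref{cor:shannon}, the gap to the Shannon capacity closes as well. A random constant-composition codebook, in contrast, needs exponentially many calls for any gain in rate.

Our count of passes treats the decoder as a given device, and says nothing about the cost of building it for our codebook. The constant $c(q,R_0)$ is large, and we have not optimized it. We also give no formula for $\Cv(W)$ outside the cases of Corollary~\ref{cor:shannon}. The least number of passes is unknown even for the erasure example.

\appendix
\subsection{Proof of Theorem~\ref{th:random}}
We use the covering lemma, the strong converse for constant-composition codes and type counting as in \cite{CKbook}, together with two facts about $I_{LM}$.

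First, $I_{LM}$ is continuous. Lower semicontinuity follows from compactness. For upper semicontinuity, write a nearby law as $(1-\alpha)P_{XZ}+\alpha\Delta$, with $\alpha$ small and $\Delta$ a distribution. If $\tilde P$ is feasible for $P_{XZ}$, then $(1-\alpha)\tilde P+\alpha\Delta$ is feasible for the nearby law.

Second, let $\nu$ be uniform on the class of $P_n$. Uniformly over $\bx$ in this class and over $\bz$,
\begin{equation}\label{eq:tail}
\nu\{\bx':q(\bx',\bz)\ge q(\bx,\bz)\}=e^{-nI_{LM}(\hat P_{\bx\bz})+o(n)},
\end{equation}
where $\hat P_{\bx\bz}$ is the joint type. This is type counting. For the lower bound, note that $n\tilde P$ is a convex combination of integer matrices with the same row and column sums, each obtained by rounding entries up or down. One of them has at least the score of $n\tilde P$.

\emph{Part 1.} Choose a feasible $P_{XYZ}$ with $I_{LM}(P_{XZ})>R$. If $\gamma>0$, we may assume $I(X;Z|Y)<\gamma$, by mixing slightly with a law under which $X-Y-Z$ is Markov. Draw $\lfloor e^{n\gamma}\rfloor$ independent queries from $P^n_{Z|Y}(\cdot|\by)$. Select an answer that is jointly typical with $\by$.

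With probability tending to one, some query is jointly typical with $(\bx,\by)$ under $P_{XYZ}$. This follows from the covering lemma if $\gamma>0$, and from the law of large numbers if $\gamma=0$. The first such query is independent of the other codewords. By \eqref{eq:tail} and the union bound, it returns the transmitted message with probability tending to one. Since $R<I(P,W)$, the probability that another codeword is jointly typical with $\by$ tends to zero.

\emph{Part 2.} If $R>I(P,W)$, the strong converse applies. So assume $R>R_q(\gamma)$, and let $T=e^{n\gamma+o(n)}$ bound the number of calls. By compactness there is $\epsilon\in(0,R)$, with $\sigma<R-\gamma-3\epsilon$, such that
\[
\|P_{XY}-P\times W\|_1\le\epsilon\quad\text{and}\quad I_{LM}(P_{XZ})\ge R-2\epsilon
\]
together imply $I(X;Z|Y)\ge\gamma+\epsilon$.

Put $M_0=\lceil Me^{-n\epsilon}\rceil$ and $\rho=n^2/M_0$. For each query $\bz$, let $\calG_{\bz}$ be the set of words of type $P_n$ that strictly beat all of the first $M_0$ codewords. An index above $M_0$ is returned only if its codeword lies in $\calG_{\bz}$.

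The upper level sets of $q(\cdot,\bz)$ are nested. So $\nu(\calG_{\bz})>\rho$ has probability at most $(1-\rho)^{M_0}\le e^{-n^2}$. We may therefore condition on a choice of the first $M_0$ codewords for which $\nu(\calG_{\bz})\le\rho$ for all $\bz$. Let $\mathcal E$ be the event that no $\calG_{\bz}$ contains more than $2\rho M$ codewords. Since $\rho M\ge n^2$, the Chernoff bound gives $\Pr(\mathcal E)\to1$.

By \eqref{eq:tail}, $\bx\in\calG_{\bz}$ implies $I_{LM}(\hat P_{\bx\bz})\ge R-2\epsilon$ for large $n$. Let $\bX\sim\nu$, let $\bY$ be its channel output, and let $\bz_1,\dots,\bz_T$ be functions of $\bY$. Given $\bY$ and the joint type of $(\bX,\bY)$, the word $\bX$ is uniform on a conditional type class. So $(\bX,\bY,\bz_t)$ has a given joint type with conditional probability at most $e^{-nI(X;Z|Y)+o(n)}$. By the choice of $\epsilon$,
\begin{equation}\label{eq:fresh}
\Pr\Big(\bX\in\bigcup_{t\le T}\calG_{\bz_t}\Big)\le\beta_n,
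\end{equation}
where $\beta_n\to0$ does not depend on the functions $\bz_t$.

To cover a whole family of controllers we bound a high moment, as in lower bounds for algorithms with advice (see, e.g., \cite{CGLQ}). Fix a controller, and let $\pi$ be its success probability given the codebook. Run
\[
N=1+\big\lfloor e^{-n\epsilon}/(T\rho)\big\rfloor
\]
independent transmissions with the same codebook. For large $n$ we have $N\ge e^{n\sigma}$. After each query $\bz$, reveal the indices and values of all codewords in $\calG_{\bz}$. This determines the decoder's answer.

Condition on a history of fewer than $N$ transmissions, all successful, in which no query revealed more than $2\rho M$ words. The union of the sets $\calG_{\bz}$ examined so far has measure at most $e^{-n\epsilon}\le1/2$. At most $2e^{-n\epsilon}M$ words have been revealed. Every word transmitted so far has been revealed or is among the first $M_0$. The remaining words are therefore independent, each with law $\nu$ conditioned to avoid that union. This law is at most $2\nu$.

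Suppose that the next message $m$ is one of the remaining indices. Run the controller on the channel output with word $m$ deleted from the codebook. Given the other words and the controller's randomness, its queries are functions of the output. The true run coincides with this run until $m$ is first returned, and at that call $\bx_m\in\calG_{\bz}$. By \eqref{eq:fresh}, the next transmission therefore succeeds with probability at most
\[
\zeta_n=M_0/M+2e^{-n\epsilon}+2\beta_n\to0.
\]
It follows that $\EE[\pi^N\mathbf1_{\mathcal E}]\le\zeta_n^N$. By Markov's inequality and $|\mathcal A_n|\le e^N$,
\[
\Pr\Big(\mathcal E\text{ and }\max_{\mathcal A_n}\pi\ge\sqrt{\zeta_n}\Big)\le\big(e\sqrt{\zeta_n}\big)^N\to0.
\]
This completes the proof.\hfill$\square$

\end{document}
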